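# Mandatory Rollover in Duopoly Competition for Mobile Data Plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile network operator (MNO) may refuse to roll over unused data because offering the same mechanism as its rival would intensify price competition. We ask who would gain if rollover were mandatory. We work in the three-stage duopoly of Wang, Gao and Huang, with arbitrary service qualities and marginal costs, and consider pure-strategy equilibria under two selection conventions. For every continuous valuation distribution with a finite mean, the mandate leaves every user at least as well off. If the distribution has an increasing failure rate (IFR), it also weakly increases social welfare. Both conclusions come from a stronger fact: under the same conditions, they hold for any gain in time flexibility that does not raise the profit of the MNO providing it. Two examples mark the limits. With Pareto valuations, the mandate can lower social welfare. With three MNOs and a log-concave density, it can lower social welfare and hurt more than a quarter of the users.

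## 1 Introduction

### 1.1 Background and Motivation

A rollover data plan lets a subscriber keep unused data for the following month. In a monopoly market, this time flexibility benefits both the MNO and its users [2]. Wang *et al.* in [1] found that a duopoly behaves differently: one MNO may keep the traditional mechanism while its rival adopts rollover. Their study evaluates the MNOs' profits, and does not compare users' payoffs or social welfare across outcomes.

A regulator can override such a refusal. South Africa, for example, has required operators to provide for rollover since 2019 [5]. The effect is unclear when prices remain free. An upgrade can raise the upgrading MNO's price enough to exclude some users. It can also move subscribers to a less efficient network. This leads to two questions.

**Question 1.** *If an MNO withholds rollover at an equilibrium, can forcing it to adopt rollover hurt any user?*

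**Question 2.** *Can it lower social welfare?*

### 1.2 Solutions and Contributions

We treat the refusal itself as information. It shows that the upgrade would not raise the refusing MNO's profit, and this restricts how prices can move. We therefore need neither closed-form prices nor a unique price equilibrium.

Our results concern pure-strategy equilibria under the conventions of Assumption 1, with a continuous valuation distribution of finite mean.

- *Users' Payoffs:* In a duopoly, an unprofitable upgrade weakly benefits every user and weakly lowers the rival's profit. No condition on the shape of the distribution is needed (Theorem 1).
- *Social Welfare:* Under IFR, the condition used in [1], such an upgrade also weakly increases social welfare (Theorem 2).
- *Rollover Mandate:* For two MNOs, the answer to Question 1 is therefore no, and under IFR so is the answer to Question 2. Each MNO also earns at least as much as it would if rollover were unavailable, which was observed numerically in [1] (Theorem 3).
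- *Limits:* IFR cannot be weakened to an increasing virtual valuation. With three MNOs, both answers can change even under a log-concave density (Propositions 1 and 2).

Section 2 discusses earlier work and Section 3 gives the model. Sections 4 to 6 treat prices, upgrades and the mandate. Section 7 presents the counterexamples, and Section 8 concludes.

## 2 Related Literature

Time flexibility has been studied for a single MNO in [2], [3] and for competing MNOs in [1]. Wang and Duan in [4] analyzed when competing providers launch rollover plans at given prices. These works do not evaluate a mandate.

A mandate is a minimum quality standard, and the incentive it counters is the differentiation motive of Shaked and Sutton [6]. The closest result is due to Ronnen [7], who showed that a suitable standard sharpens duopoly competition, benefits all consumers and raises welfare. That economic idea is his. With convex unit costs of quality, some consumers can lose [8], [9]. Scarpa in [10] showed that the case for a standard can fail with three firms. Lahiri and Ono in [11] identified, under quantity competition, the welfare loss from shifting sales to an inefficient firm. This is the loss that Theorem 2 must control.

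Beyond the uniform distribution, Caplin and Nalebuff [12] and Benassi *et al.* [13] established equilibrium existence under log-concavity. We know of no earlier user-by-user comparison of this kind for general distributions and asymmetric firms. Our model has no fixed cost of quality, so our theorems do not contain those of [7].

**Table 1.** Effect of a standard in a price-setting duopoly.

| Literature | Valuations | Cost of quality | Effect on users |
|---|---|---|---|
| [7] | Uniform | Fixed, identical | All gain |
| [8], [9] | Uniform | Convex per unit, identical | Some can lose |
| [1] | IFR | Linear per unit, heterogeneous | Not studied |
| This paper | Continuous, finite mean | Linear per unit, heterogeneous | All weakly gain |

## 3 System Model

We use the game of [1]. Two MNOs choose data mechanisms in Stage I and prices in Stage II. Users subscribe in Stage III.

### 3.1 Users' Payoffs

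A unit mass of users has data valuations $\theta\ge0$ with a continuous CDF $H$, support $\Theta$ and a finite mean. Write $F=1-H$ and $z^+=\max\{z,0\}$. The distribution is *IFR* if $\ln F$ is concave on $\{F>0\}$.

Both MNOs choose from a common set $\mathcal K$ of mechanisms. A mechanism $\kappa$ is identified by the expected monthly consumption $V_\kappa>0$ that it induces. In [1], $\mathcal K=\{\mathtt T,\mathtt R\}$ (traditional and rollover), with $V_{\mathtt T}<V_{\mathtt R}$. A larger set can represent longer rollover periods.

MNO-$n$ has quality of service (QoS) $\rho_n>0$ and marginal cost $c_n\ge0$. Its *slope* is $q_n=\rho_nV_{\kappa_n}$ and its cost-QoS ratio is $\psi_n=c_n/\rho_n$. Its fees matter only through the expected monthly payment, which we write as $q_n\sigma_n$. Pricing thus amounts to choosing a *threshold user type* $\sigma_n\ge\psi_n$. A subscriber's payoff is

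$$u_n(\theta)=q_n(\theta-\sigma_n),$$

and a user obtains $U(\theta)=\max\{0,u_1(\theta),u_2(\theta)\}$.

### 3.2 MNOs' Profits and Social Welfare

MNO-$n$ earns the markup $M_n=q_n(\sigma_n-\psi_n)$ per subscriber. Its profit $W_n$ is $M_n$ times its market share. Users indifferent between MNOs join the one with the larger markup, and split evenly if the markups agree.

A subscriber generates the surplus

$$v_n(\theta)=u_n(\theta)+M_n=q_n(\theta-\psi_n),$$

which is nonnegative whenever he chooses to subscribe. Social welfare $S=\int U\,dH+W_1+W_2$ is the total surplus of all subscribers.

### 3.3 Equilibrium

A *price equilibrium* is a pure Nash equilibrium in thresholds. An *equilibrium* consists of mechanisms $\boldsymbol\kappa^*$, together with a price equilibrium at $\boldsymbol\kappa^*$ and after each unilateral change of mechanism, such that no change is profitable.

**Assumption 1.** *(i) In a duopoly price equilibrium, an MNO whose rival earns zero uses its smallest optimal threshold. (ii) The same thresholds are played at all profiles $(\kappa,\kappa)$.*

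Part (i) only resolves indifference, since moving to that threshold preserves the equilibrium. Part (ii) treats equivalent games alike: the price games at $(\kappa,\kappa)$ differ only by the factor $V_\kappa$ in all payoffs.

Our theorems apply to every equilibrium satisfying Assumption 1, and do not assert that one exists. Price equilibria do exist for log-concave densities on bounded intervals (Appendix D).

## 4 MNOs' Pricing Competition in Stage II

This section collects the properties of price equilibria that we need. The two lemmas are proved in Appendix A.

### 4.1 Single-MNO-Surviving

**Lemma 1.** *Suppose $W_n=0$ at a price equilibrium, and let MNO-$j$ be the rival. Then $v_n\le u_j^+=U$ on $\Theta$, $W_j=M_jF(\sigma_j)$, and $S=\int_{\sigma_j}^\infty v_j\,dH$. Any threshold $y\in[\psi_j,\sigma_j)$ would give MNO-$j$ the share $F(y)$.*

### 4.2 Coexistence

In a *coexistence equilibrium*, both profits are positive. The slopes then differ, since otherwise undercutting would pay. We call the MNO with the larger slope *stronger* (subscript $s$) and the other *weaker* (subscript $w$).

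Put $\sigma=\sigma_w$, and let $t$ be the *neutral user type*, where $u_s=u_w$. The weaker MNO serves $(\sigma,t)$ and the stronger serves $(t,\infty)$. Define

$$\Delta=q_s-q_w,\quad a=\frac{q_w}{\Delta},\quad m=\frac{M_s}{\Delta},\quad \mu=\frac{M_s}{q_w}=\frac ma,\quad x=\sigma-\psi_w,\quad D=F(\sigma)-F(t).$$

The stronger MNO can move the neutral type to any $z\ge\sigma$ by charging the markup $M_s+\Delta(z-t)$. Since this does not pay,

$$F(t)-F(z)\ \ge\ F(z)\,\frac{z-t}{m}\qquad(z\ge\sigma).\tag{1}$$

If the weaker MNO changes its threshold to $y$, the neutral type becomes $t-a(y-\sigma)$. Hence

$$xD\ \ge\ (y-\psi_w)\big[F(y)-F(t-a(y-\sigma))\big]\qquad(y\ge\psi_w).\tag{2}$$

Both inequalities hold trivially when the markup or the bracket is negative. Together they allow us to compare two different markets.

**Lemma 2 (Comparison of Two Markets).** *Consider two coexistence equilibria, labelled 1 and 2, of markets with the same $H$ and the same $\psi_w$. If $a_1<a_2$, $\mu_2\le\mu_1$ and $d=\sigma_2-\sigma_1>0$, then $t_2+a_2d>t_1$.*

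In words, the weaker MNO of market 2 could adopt the lower threshold of market 1 and reach all the types served there by the weaker MNO.

## 5 Impact of an Unprofitable Upgrade

Suppose one operator, MNO-$A$, moves to a more flexible mechanism. Its slope rises from $q$ to $q'=\lambda q$ with $\lambda>1$, and $\psi_A$ is unchanged. The rival MNO-$B$ keeps its slope $b$. Fix any price equilibrium before the upgrade and any one after it, both satisfying Assumption 1(i). Primes mark quantities after the upgrade.

### 5.1 Users' Payoffs

**Theorem 1.** *For any continuous $H$ with a finite mean, if $W_A'\le W_A$, then*

$$U'(\theta)\ge U(\theta)\ \text{ for all }\theta\in\Theta,\qquad\text{and}\qquad W_B'\le W_B.$$

*If also $W_A>0$, the first inequality is strict whenever $U(\theta)>0$.*

The proof is in Appendix B. It includes upgrades that reverse the order of the slopes, as happens when a mandate undoes the QoS-flip of [1].

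The hypothesis $W_A'\le W_A$ cannot be dropped. In the weaker MNO's weak monopoly regime of [1, Theorem 2], its threshold is $\theta_{\max}-(\theta_{\max}-\psi_s)q_s/q_w$, where $\theta_{\max}$ is the highest valuation. This increases in $q_w$, so a small upgrade there excludes users.

### 5.2 Social Welfare

Under the hypothesis of Theorem 1, users gain and both MNOs lose. The next theorem compares the two amounts.

**Theorem 2.** *If $H$ is also IFR and $W_A'\le W_A$, then $S'\ge S$.*

The proof is in Appendix C. A user near the neutral type who moves to the MNO with the smaller markup destroys surplus. We show that the other gains from the upgrade cover this loss.

## 6 Mandating the Data Mechanism in Stage I

A *mandate* of $\kappa$ imposes the profile $(\kappa,\kappa)$ and leaves prices free. We mark its outcome by the superscript $\kappa$ and the unregulated outcome by $*$.

**Theorem 3.** *Let $H$ be continuous with a finite mean, and let $\boldsymbol\kappa^*$ be a duopoly equilibrium under Assumption 1. For $\kappa\in\mathcal K$, put $\gamma=V_\kappa/\max\{V_{\kappa_1^*},V_{\kappa_2^*}\}$. Then:*

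1. *$U^\kappa(\theta)\ge\gamma\,U^*(\theta)$ for all $\theta\in\Theta$. If $\kappa_1^*\ne\kappa_2^*$ and both MNOs earn positive profits, this is strict whenever $U^*(\theta)>0$.*
2. *$W_n^\kappa\le\gamma\,W_n^*$ for $n=1,2$.*
3. *If $H$ is IFR, then $S^\kappa\ge\gamma\,S^*$.*

**Proof.** Let $\bar\kappa$ be the more flexible of $\kappa_1^*$ and $\kappa_2^*$. By Assumption 1(ii), payoffs, profits and welfare at $(\kappa,\kappa)$ are $\gamma$ times those at $(\bar\kappa,\bar\kappa)$. If $\kappa_1^*=\kappa_2^*$, we are done. Otherwise $(\bar\kappa,\bar\kappa)$ results from a unilateral upgrade, which is unprofitable at an equilibrium. Theorems 1 and 2 apply. ∎

For $\mathcal K=\{\mathtt T,\mathtt R\}$, Theorem 3 has three consequences.

- Taking $\kappa=\mathtt R$ gives $\gamma\ge1$. A rollover mandate hurts no user, and under IFR it does not lower social welfare.
- If exactly one MNO offers rollover, then $\gamma=1$. Both MNOs weakly lose from the mandate, including the one that already complies.
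- Taking $\kappa=\mathtt T$ gives $\gamma\le1$. Both MNOs weakly prefer optional rollover to no rollover.

## 7 Counterexamples

Both examples are verified in Appendix D.

### 7.1 Heavy-Tailed Valuations

**Proposition 1.** *Let $F(\theta)=\theta^{-1.1}$ for $\theta\ge1$, $V_{\mathtt T}=77/78$, $V_{\mathtt R}=1$, $(\rho_1,c_1)=(1,21/22)$ and $(\rho_2,c_2)=(13/14,0)$. There is an equilibrium with mechanisms $(\mathtt R,\mathtt T)$ at which a rollover mandate strictly lowers social welfare.*

With density $h$, this distribution has the increasing virtual valuation $\theta-F(\theta)/h(\theta)=\theta/11$. That standard weakening of IFR is thus insufficient for Theorem 2, although every user still weakly gains.

### 7.2 Three MNOs

The model extends directly to three MNOs, as in [1, Appendix A].

**Proposition 2.** *Let $H(\theta)=(\theta/408)^2$ on $[0,408]$, $V_{\mathtt T}=2$, $V_{\mathtt R}=3$, $(\rho_1,c_1)=(\rho_2,c_2)=(1,193)$ and $(\rho_3,c_3)=(1/3,0)$. There is an equilibrium with mechanisms $(\mathtt R,\mathtt T,\mathtt R)$ in which all three MNOs earn positive profits. A rollover mandate strictly lowers social welfare. It also strictly hurts every type in $(98,240.5)$, more than 28% of the population.*

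The mandate drives the first two MNOs to price at cost. MNO-3 responds by conceding its highest types and charging the remaining ones more.

## 8 Conclusions and Future Work

At the pure equilibria of the duopoly studied here, a rollover mandate hurts no user. Under IFR it also weakly raises social welfare. Neither guarantee extends to three MNOs.

We have not treated mixed pricing, fixed costs of adopting rollover, or users with different demand distributions. It would also be useful to identify the oligopolies in which a mandate remains harmless to users.

## Appendix A: Price Equilibria

**Proof of Lemma 1.** If $v_n>u_j^+$ at a point of $\Theta$, a small positive markup would give MNO-$n$ a positive share. Hence $u_n\le v_n\le u_j^+$ on $\Theta$.

It follows that almost no type below $\sigma_j$ subscribes. A type above $\sigma_j$ can join MNO-$n$ only if $u_n=v_n=u_j$. The tie rule then forces $M_j=0$, so $v_n=v_j$ at that type. This gives the formulas for $W_j$ and $S$.

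Finally, if $y<\sigma_j$, then $q_j(\theta-y)>u_j^+\ge u_n$ for all $\theta>y$ in $\Theta$. ∎

**Proof of Lemma 2.** Put $z_1=t_1-a_1d$ and $z_2=t_2+a_2d$, and suppose that $z_2\le t_1$. Since $a_1<a_2$, both points lie in $(t_2,t_1]$. They therefore exceed both thresholds. Let

$$X=F(t_2)-F(z_1),\qquad Y=F(z_2)-F(t_1).$$

Apply (2) in market 1 with $y=\sigma_2$ and in market 2 with $y=\sigma_1$. Adding the two inequalities gives

$$x_1Y\ge x_2X.\tag{3}$$

Inequality (1) in market 2 at $z_1$ gives $X>0$, because $F(z_1)\ge F(t_1)>0$. As $x_2>x_1>0$, proving $X\ge Y$ will contradict (3).

If $z_2\le z_1$, then (1) in the two markets gives

$$F(t_2)-F(z_2)\ \ge\ \frac{F(z_2)\,d}{\mu_2}\ \ge\ \frac{F(z_1)\,d}{\mu_1}\ \ge\ F(z_1)-F(t_1),$$

which rearranges to $X\ge Y$.

If $z_2>z_1$, then $\ell=t_1-t_2$ satisfies $a_2d\le\ell<(a_1+a_2)d$. Thus

$$a_1(\ell-a_1d)-a_2(\ell-a_2d)=(a_2-a_1)\big((a_1+a_2)d-\ell\big)>0.$$

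Using (1) in market 2 at $z_1$ and in market 1 at $z_2$, we get

$$X\ \ge\ F(z_1)\frac{\ell-a_1d}{a_2\mu_2}\ \ge\ F(z_2)\frac{\ell-a_2d}{a_1\mu_1}\ \ge\ Y.\qquad∎$$

## Appendix B: Proof of Theorem 1

Pointwise comparisons that rely on Lemma 1 are understood on $\Theta$. We first show that

$$W_A>0\quad\Longrightarrow\quad W_B>0\ \text{ and }\ \sigma_B'<\sigma_B.\tag{4}$$

If $W_B=0$, Lemma 1 gives $u_B'\le v_B\le u_A^+$. If $\sigma_B'\ge\sigma_B$, then $u_B'\le u_B$. In either event, every old subscriber of $A$ has $u_A\ge u_B'$. By keeping its threshold after the upgrade, $A$ would offer $\lambda u_A$ and retain almost all of them. It would earn at least $\lambda W_A>W_A'$, a contradiction.

We now distinguish five cases. In Cases 2 to 5 we have $W_A\ge W_A'>0$, so (4) applies and $u_B'>u_B$.

**Case 1: $W_A'=0$.** Lemma 1 gives $U'=(u_B')^+\ge\lambda v_A^+\ge\lambda u_A^+$. In the old market, the threshold $\sigma_B'$ would therefore earn $M_B'F(\sigma_B')=W_B'$. Hence $W_B\ge W_B'$.

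We claim that $\sigma_B'\le\sigma_B$. If $W_A>0$, this follows from (4). If $W_A=0$ and $\sigma_B<\sigma_B'$, then by Lemma 1 the threshold $\sigma_B$ earns $M_BF(\sigma_B)=W_B\ge W_B'$ in the new market. This contradicts Assumption 1(i). So $U'\ge\max\{\lambda u_A^+,u_B\}\ge U$.

**Case 2: $W_A'>0=W_B'$.** Lemma 1 gives $U'=(u_A')^+\ge v_B>u_B$. If $\sigma_A'>\sigma_A$, lowering the threshold to $\sigma_A$ would earn $A$ the profit $\lambda M_AF(\sigma_A)>W_A$. Hence $\sigma_A'\le\sigma_A$ and $u_A'\ge\lambda u_A$. Trivially $W_B'\le W_B$.

In the remaining cases both equilibria have coexistence, and we use the notation of Section 4.2.

**Case 3: $q<q'<b$.** Here $a<a'$, and $\mu'<\mu$ by (4). If $d=\sigma'-\sigma>0$, Lemma 2 gives $t'+a'd>t$. Inequality (2) in the new market then yields

$$W_A'\ge\lambda M_A\big[F(\sigma)-F(t'+a'd)\big]\ge\lambda W_A,$$

a contradiction. Hence $\sigma'\le\sigma$ and $u_A'\ge\lambda u_A$. In the old market, $\sigma_B'$ would attract at least $B$'s new share, so $W_B\ge W_B'$.

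**Case 4: $b<q<q'$.** Here $d=\sigma-\sigma'>0$ by (4), and $a'<a$. With $\hat t=t+ad$, we have $u_A=u_B'+\Delta(\theta-\hat t)$.

Suppose $t'\ge\hat t$. Then $u_A(t')\ge u_B'(t')=u_A'(t')$, while $v_A'(t')>v_A(t')$. Thus $M_A'>M_A$ and $\mu<\mu'$. Lemma 2, with the new market labelled 1, gives $\hat t>t'$, a contradiction.

Therefore $t'<\hat t$. Since $\Delta'>\Delta$,

$$\max\{u_A',u_B'\}=u_B'+\Delta'(\theta-t')^+>u_A.$$

In the old market, $\sigma_B'$ would attract the types in $(\sigma',\hat t)$, so $W_B\ge W_B'$.

**Case 5: $q<b<q'$.** Now $\sigma=\sigma_A$ and $\sigma'=\sigma_B'$. If $\sigma'\ge\sigma$, then $A$ could keep its threshold after the upgrade and earn $\lambda M_AF(\sigma)>W_A$. Hence $\sigma'<\sigma$, and $u_B'>u_A$ on $[\sigma',\infty)$. In the old market, $\sigma_B'$ would attract the share $F(\sigma')$, so $W_B\ge W_B'$.

In each case $U'\ge U$. When $W_A>0$, the same inequalities give $U'>u_B$ everywhere and $U'>u_A$ wherever $u_A>0$. This proves strictness. ∎

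## Appendix C: Proof of Theorem 2

### C.1 Consequences of IFR

Let $r_-\le r_+$ be the one-sided derivatives of the convex function $-\ln F$. They agree almost everywhere with the nondecreasing failure rate $r$. For a coexistence equilibrium, define

$$g=M_s-M_w=(v_s-v_w)(t),\qquad E=F(t)\frac{M_w}{M_s},\qquad P=F(t)+E,\qquad L=\ln\frac{F(\sigma)}{F(t)}.$$

Letting $z\to t$ from each side in (1) gives

$$r_-(t)\le 1/m\le r_+(t).\tag{5}$$

In particular, $r\le1/m$ below $t$, and $L\le(t-\sigma)/m$.

The right side of (2) is maximized at $y=\sigma$. Its one-sided derivatives give

$$F(\sigma)\big(1-xr_+(\sigma)\big)\le F(t)\big(1+xar_-(t)\big),\qquad F(\sigma)\big(1-xr_-(\sigma)\big)\ge F(t)\big(1+xar_+(t)\big).$$

Since $xa/m=M_w/M_s$, combining these with (5) yields

$$F(\sigma)\big(1-xr_+(\sigma)\big)\le P\le F(\sigma)\big(1-xr_-(\sigma)\big)\le F(\sigma).\tag{6}$$

Thus $0<E\le D$. Since $P>0$ and $r$ is nondecreasing, (5) and (6) give the following comparisons between two coexistence equilibria:

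$$t'<t\ \Longrightarrow\ m'\ge m;\qquad\qquad \sigma'<\sigma\text{ and }\psi_w'=\psi_w\ \Longrightarrow\ P'\ge P.\tag{7}$$

Chebyshev's integral inequality for two nondecreasing functions gives

$$\int_\sigma^t(\theta-\sigma)\,dH\ \ge\ F(t)\int_\sigma^t(\theta-\sigma)r(\theta)\,d\theta\ \ge\ \tfrac12F(t)(t-\sigma)L.\tag{8}$$

From now on we translate the type axis so that $\psi_A=0$. This preserves IFR and gives $v_A=q\theta$. Write $I=\int_\sigma^t\theta\,dH$.

**Lemma 3.** *Consider a coexistence equilibrium under IFR with $\psi_w=0$. If $\delta>0$ and*

$$0<G\le W_w\,\frac{F(t)-E-2\delta}{(D+\delta)(E+\delta)},\tag{9}$$

*then $(g-G)I/t\ge G\delta$.*

**Proof.** The definitions give $g=W_w(F(t)-E)/(DE)$. Since $E\le D$,

$$\frac gG\ge\Big(1+\frac\delta D\Big)\Big(1+\frac\delta E\Big)\Big(1+\frac{2\delta}{F(t)-E-2\delta}\Big)\ge1+\frac{2\delta}D+\frac{2\delta}{F(t)}=1+\frac{2\delta F(\sigma)}{DF(t)}.$$

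By (8), $\sigma>0$ and $L\ge1-e^{-L}=D/F(\sigma)$,

$$I\ \ge\ \sigma D+\frac{(t-\sigma)DF(t)}{2F(\sigma)}\ \ge\ \frac{tDF(t)}{2F(\sigma)}.$$

Multiplying the bounds on $g/G-1$ and $I/t$ proves the claim. ∎

### C.2 The Five Cases

We follow the cases of Appendix B.

**Cases 1 and 2.** Every type with $U>0$ still subscribes. In Case 1 it now generates $v_B\ge u_B'\ge v_A$. In Case 2 it generates $v_A'\ge\max\{v_A,v_B\}$. So its surplus does not fall, whichever MNO served it before. New subscribers add nonnegative surplus.

**Case 3 with $t'\ge t$.** Recall that $\sigma'\le\sigma$. Put $\varepsilon=q'-q$ and $\delta=F(t)-F(t')$. The function $v_B-v_A'$ increases and equals $g'$ at $t'$. Hence

$$S'-S\ge\varepsilon I-g'\delta,\qquad \varepsilon t=g-(v_B-v_A')(t)\ge g-g'.$$

We may assume that $g'>0$ and $\delta>0$. We have $\sigma'<\sigma$, since equality would give $W_A'\ge\lambda W_A$. By (7), $E'=P'-F(t')\ge E+\delta$. Also $D'\ge D+\delta$ and $W_A'\le W_A$. Therefore

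$$G=g'=W_A'\,\frac{F(t')-E'}{D'E'}$$

satisfies (9). Lemma 3 gives $S'\ge S$.

**Case 3 with $t'<t$.** Put $\varepsilon=q'-q=\Delta-\Delta'$, $\delta=F(t')-F(t)$ and $\ell=t'-\sigma'$. We have

$$S\le\int_{\sigma'}^tv_A\,dH+\int_t^\infty v_B\,dH,$$

and $v_B-v_A\ge g'$ on $[t',t]$. With (8), this gives

$$S'-S\ \ge\ \varepsilon I'+g'\delta\ \ge\ \tfrac12\varepsilon F(t')\ell L'+g'\delta.\tag{10}$$

We may assume that $g'<0$. By (6),

$$0<-g'=M_B'\Big(\frac{P'}{F(t')}-2\Big)\le\Delta'm'\,(e^{L'}-2),\tag{11}$$

so $L'>\ln2$.

Next we bound the mass $\delta$. By (7), $m'\ge m$, so $\omega=(t-t')+(m'-m)>0$. By (5),

$$\delta\le F(t')\min\Big\{1,\frac{t-t'}m\Big\}\le F(t')\frac{\omega}{m'},\tag{12}$$

because $\omega/m'$ lies between $(t-t')/m$ and $1$.

The identity $M_B=v_B(t)-u_A(t)$ can be written as

$$t-m=\sigma-\frac{b(\sigma-\psi_B)}{\Delta},$$

and likewise with primes. The right side decreases in $\sigma$, and $\sigma\ge\sigma'$. Hence

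$$\omega\le b(\sigma'-\psi_B)\Big(\frac1{\Delta'}-\frac1\Delta\Big)=(m'-\ell)\frac\varepsilon\Delta.\tag{13}$$

As $\omega>0$, we get $m'>\ell$, and thus $L'\le\ell/m'<1$. Combining (11), (12) and (13) with $\Delta'<\Delta$ and $m'\le\ell/L'$ gives

$$-g'\delta\le\varepsilon F(t')\ell\,\frac{(e^{L'}-2)(1-L')}{L'}.$$

For $\ln2<L'<1$,

$$(e^{L'}-2)(1-L')<(e-2)(1-\ln2)<0.23<\tfrac12(\ln2)^2<\tfrac12(L')^2.$$

So the right side of (10) is positive.

**Case 4.** If $t'<t$, then (7) gives $W_A'=\Delta'm'F(t')>\Delta mF(t)=W_A$. Hence $t'\ge t$. Only the types in $(t,t')$, who move from $A$ to $B$, could generate less surplus.

Since $\sigma'<\sigma$, (7) gives $P'\ge P$. With $F(t')\le F(t)$, this implies $M_B'/M_A'\ge M_B/M_A$, or equivalently

$$g'/M_B'\le g/M_B.$$

However, $M_B'<M_B$ and $g'=(v_A'-v_B)(t')>(v_A-v_B)(t)=g$. These three facts force $g'\le0$. Thus $v_B\ge v_A'\ge v_A$ on $(t,t')$, and $S'\ge S$.

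**Case 5.** Write $v_B=b\theta+k$, where $k=-b\psi_B$. Recall that $\sigma'<\sigma$, and note that $t,t'>0$. Put

$$\eta=F(\sigma')-F(\sigma),\qquad G=M_B'-M_A'=k-\Delta't'.$$

Then $g=k+\Delta t>k>G$. We have

$$S'-S=\int_{\sigma'}^\sigma v_B\,dH+\int_\sigma^t(v_B-v_A)\,dH-\int_{t'}^\infty(v_B-v_A')\,dH.$$

Since $v_B\ge M_B'$ above $\sigma'$ and $v_B-v_A'\le G$ above $t'$,

$$S'-S\ \ge\ M_B'\eta+kD+\Delta I-GF(t').\tag{14}$$

*Suppose $k\ge0$.* We may assume that $G>0$. As $I\le tD$,

$$kD+\Delta I=k(D-I/t)+gI/t\ \ge\ GD+(g-G)I/t.$$

Let $\delta=F(t')-D-\eta$. Since $M_B'>G$, (14) gives $S'-S\ge(g-G)I/t-G\delta$. This is nonnegative if $\delta\le0$. If $\delta>0$, then (6) gives

$$G=W_A'\,\frac{P'-2F(t')}{F(t')^2}\le W_A\,\frac{F(\sigma')-2F(t')}{F(t')^2}.$$

The last numerator equals $F(t)-D-\eta-2\delta\le F(t)-E-2\delta$. Also $F(t')\ge D+\delta\ge E+\delta$. Thus (9) holds, and Lemma 3 gives $S'\ge S$.

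*Suppose $k<0$,* and put $K=-k=b\psi_B$. In the new market, $A$ could copy the threshold $\sigma'>\psi_B>0$ and win every subscriber. Therefore

$$M_AD=W_A\ge W_A'\ge q'\sigma'F(\sigma')>KF(\sigma).$$

Substituting $M_A=M_B-g=\Delta(m-t)+K$ gives $K<\Delta(m-t)(e^L-1)$. So $\tau=t/m<1$, and $L\le\tau$ by (5). Since $(1-\tau)(e^\tau-1)\le\tau$, it follows that $K<\Delta t$.

Moreover, $r\le1/m<1/t$ below $t$. Hence

$$kD+\Delta I\ \ge\ -\frac Kt\int_\sigma^t\big(F(\sigma)-F(\theta)\big)\,d\theta\ \ge\ -\frac{KF(\sigma)}t\int_0^t(1-e^{-z/t})\,dz=-\frac{KF(\sigma)}e.$$

Finally, $M_A'=M_B'+K+\Delta't'$ shows that $m'>t'$. By (5),

$$F(t')\ge F(0)e^{-t'/m'}\ge F(\sigma)/e.$$

As $-G>K$, the right side of (14) is nonnegative. ∎

## Appendix D: Counterexamples

**Proof of Proposition 1.** Let MNO-1 use $\mathtt R$, so $q_1=1$. We claim that $\sigma_2=1$ and the following neutral types form price equilibria.

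| $\kappa_2$ | $q_2$ | $a$ | $t$ | $W_2$ | $S$ |
|---|---|---|---|---|---|
| $\mathtt T$ | $11/12$ | $11$ | $5$ | $0.7606$ | $10.7012$ |
| $\mathtt R$ | $13/14$ | $13$ | $4$ | $0.7265$ | $10.6905$ |

Against $\sigma_2=1$, placing the neutral type at $z\ge1$ earns MNO-1 the profit $\Delta(z-t/11)z^{-1.1}$. This is maximized at $z=t$. Thresholds below $1$ add no subscribers.

MNO-2's profit at threshold $y$ is the positive part of $q_2y[F(y)-F(t+a(1-y))]$. This expression is concave on $[0,1]$ and decreasing on $[1,\infty)$. Its left derivative at $1$ has the sign of $t^{1.1}-1-1.1a/t$. That is positive in both rows, since $5^{1.1}>3.42$ and $4^{1.1}>4.59>4.575$. The claim follows.

The last two columns are rounded values of

$$W_2=q_2(1-t^{-1.1}),\qquad S=11q_2+11\Delta t^{-0.1}-\tfrac{21}{22}t^{-1.1}.$$

So MNO-2 prefers $\mathtt T$. If MNO-1 switched to $\mathtt T$, it would earn $77/78$ of its profit at $(\mathtt R,\mathtt R)$. By Theorem 1, this is less than its profit at $(\mathtt R,\mathtt T)$. Hence $(\mathtt R,\mathtt T)$ is an equilibrium, and the mandate lowers $S$. ∎

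**Log-concave densities.** We use the argument of [12]. Prékopa's theorem states that integrating out a variable of a log-concave function leaves a log-concave function. The pairs (type, own price) for which a user chooses a given MNO form a convex set. So, for a log-concave density on a bounded interval and distinct slopes, each profit is continuous in all prices and log-concave in the MNO's own price.

Kakutani's fixed-point theorem then gives a price equilibrium. Also, a stationary point with positive profit is a best response. In a duopoly with equal slopes, an equilibrium is obtained when the MNO with the larger $\psi_n$ prices at cost and its rival best responds.

**Proof of Proposition 2.** We multiply shares, profits and welfare by $408^2$, so the density becomes $2\theta$.

*Prices at $(\mathtt R,\mathtt T,\mathtt R)$.* The slopes are $(3,2,1)$. Take

$$u_1=3\theta-698,\qquad u_2=2\theta-392,\qquad u_3=\theta-98.$$

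The markups are $(119,6,98)$, and the MNOs serve $(306,408)$, $(294,306)$ and $(98,294)$. The first-order conditions are

$$408^2-306^2=119\cdot612,\qquad 306^2-294^2=6(612+588),\qquad 294^2-98^2=98(588+196).$$

All three hold, so this is a price equilibrium. In it, $W_3=7{,}529{,}536$.

*Deviations by MNO-1 or MNO-2.* Either deviation makes these two MNOs identical. A threshold near $193$ beats MNO-3 at the highest types, because $2(408-193)>408$. Undercutting therefore forces both thresholds to $193$, with MNO-3 best responding. The deviator earns zero.

*Deviation by MNO-3.* The slopes become $(3,2,2/3)$. Consider any price equilibrium. We claim that almost every subscriber of MNO-3 obtains at least $2(\theta-\hat\sigma)$, for some $\hat\sigma<232$.

If $W_2=0$, the argument of Lemma 1 gives the claim with $\hat\sigma=193$. If $W_2>0$, then $W_1>0$ too, since MNO-1 could copy $\sigma_2$. MNO-2 then serves an interval $(t_-,t_+)$ with $t_-\ge\sigma_2$, and MNO-1 serves $(t_+,408)$. MNO-1's first-order condition is

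$$\frac{408^2-t_+^2}{2t_+}=M_1=M_2+t_+-193,$$

which forces $t_+<309$. A price cut does not benefit MNO-2, so $2t_+M_2\le t_+^2-t_-^2$. Thus

$$2(\sigma_2-193)=M_2\le t_+-t_-<309-\sigma_2,$$

and $\hat\sigma=\sigma_2<232$ works.

With threshold $y$, MNO-3 therefore serves only types in $[y,(3\hat\sigma-y)/2]$. Its profit is zero if $y\ge\hat\sigma$. Otherwise it is at most

$$\tfrac12\,y(\hat\sigma-y)(3\hat\sigma+y)\le\tfrac12\hat\sigma^3<6{,}243{,}584<W_3.$$

So $(\mathtt R,\mathtt T,\mathtt R)$ is an equilibrium.

*The mandate.* MNO-1 and MNO-2 price at cost and offer $3\theta-579$. MNO-3 maximizes $y[(579-y)^2/4-y^2]$. It chooses $y=193(\sqrt{13}-2)/3\approx103.29$ and serves the types up to $(579-y)/2\approx237.85$.

For $98<\theta<240.5$, the old payoff $\theta-98$ exceeds the new payoff $\max\{0,\theta-y,3\theta-579\}$. These types have mass $(240.5^2-98^2)/408^2>0.28$.

No type below $240$ generates more surplus than before, and types above $306$ generate the same. Hence welfare falls by at least

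$$\int_{240}^{294}(579-2\theta)\,2\theta\,d\theta-\int_{294}^{306}(\theta-193)\,2\theta\,d\theta=1{,}245{,}132-770{,}688>0.\qquad∎$$
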